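\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Law}{\operatorname{Law}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\begin{document}
\title{A Gibbs Variational Principle for Mixed Even $p$-Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimizers of the variational principle of Aizenman, Sims and Starr for the mixed even $p$-spin models on the hypercube, including the Sherrington-Kirkpatrick model, at any positive temperature and any external field. The trial states are arbitrary random probability measures on the unit ball of a Hilbert space. Among the states fixed by the two cavity mappings of the model, the only optimizer is the Ruelle Probability Cascade of the Parisi measure, up to spin flips in zero field. A general state is optimal if and only if its time averages under the two mappings converge to this cascade, with the same proviso. The main step is to show that invariance under the addition of one spin already forces the absolute overlaps to be ultrametric. It also forces the Ghirlanda-Guerra identities, with an order parameter that may depend on the replica.
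\end{abstract}

\section{The Variational Principle of Spin Glasses}

Let $H_N$ be a centered Gaussian field on $\{-1,1\}^N$ with covariance $N\xi(\frac1N\sum_i\sigma_i\sigma_i')$. We assume throughout that
\be
\xi(q)=\sum_{p=2,4,\dots}\beta_p^2q^p,\qquad 0<\sum_p2^p\beta_p^2<\infty,\qquad h\in\R .
\label{eqn:model}
\ee
The Gibbs measure has weights proportional to $\exp(H_N(\sigma)+h\sum_i\sigma_i)$, and $P$ denotes the limiting pressure. The temperature is absorbed in $\xi$. The Sherrington-Kirkpatrick (SK) model is the case $\xi(q)=\beta^2q^2/2$.

On a lattice, the variational principle does more than compute the pressure: its optimizers are exactly the translation-invariant Gibbs measures. Arguin \cite{Arg} asked for a similar picture for mean-field spin glasses, and provided the space on which it should be drawn. This is the compact space $\M$ of laws of random probability measures on the unit ball of a Hilbert space, taken up to isometry. The variational principle on $\M$ is the one of Aizenman, Sims and Starr \cite{ASS}. Put $\theta(q)=q\xi'(q)-\xi(q)$. Let $z$ and $y$ be independent Gaussian fields on the ball with covariances $\xi'(v\cdot v')$ and $\theta(v\cdot v')$, and set
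$$
c(v)=2\cosh(h+z(v))\,e^{(\xi'(1)-\xi'(\|v\|^2))/2},\qquad
\phi(v)=e^{y(v)+(\theta(1)-\theta(\|v\|^2))/2}.
$$
With independent copies $c_s,\phi_s$ of these weights, define
\be
\G_M(\mu)=\frac1M\,\E\log\frac{\mu(c_1\cdots c_M)}{\mu(\phi_1\cdots\phi_M)},\qquad \mu\in\M .
\label{eqn:ass}
\ee
The principle states that $P=\lim_M\inf_\mu\G_M(\mu)$. We call $\mu$ {\it optimal} if $\G_M(\mu)\to P$. The Ruelle Probability Cascade $\mu_P$ of the Parisi measure is optimal. It is not the only optimal state, since a density bounded above and below does not affect the limit.

The purpose of this paper is to find all the optimal states. The role of the translations is played by the two commuting cavity mappings
$$
\C:\mu\mapsto\frac{c(v)\,\mu(dv)}{\mu(c)},\qquad
\Phi:\mu\mapsto\frac{\phi(v)\,\mu(dv)}{\mu(\phi)} .
$$
We prove the following for every model \eqref{eqn:model}. When $h=0$, overlaps are to be taken in absolute value.
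\begin{enumerate}
\item The only optimal state fixed by $\C$ and $\Phi$ is $\mu_P$ (Theorem \ref{thm:unique}).
\item An arbitrary $\mu\in\M$ is optimal if and only if the average of the laws $\C^a\Phi^b\mu$ over $a+b<L$ converges to $\mu_P$ as $L\to\infty$ (Theorem \ref{thm:basin}).
\item Every fixed point of the single mapping $\C$, optimal or not, is ultrametric (Theorem \ref{thm:ultra}). It satisfies the Ghirlanda-Guerra identities with an order parameter attached to each replica (Theorem \ref{thm:gg}).
\end{enumerate}
Aronow and Lopatto \cite{AL} recently showed that the finite-volume Gibbs measures converge to $\mu_P$, with independent signs when $h=0$. Our proofs do not use this, but it gives the first statement its meaning: the infinite-volume Gibbs measure is characterized as the invariant optimizer of the variational principle.

Uniqueness of the optimizer was known among cascades, by the theorem of Auffinger and Chen \cite{AC2}. Invariance of optimal structures under the cavity mappings was studied in \cite{Guerra,ArgC,PanSpin}. The program of deducing the hierarchy from invariance goes back to \cite{ASS,RA}. It was carried out under {\it robust} invariance, that is, invariance under the fields of covariance $(v\cdot v')^p$ for infinitely many $p$ \cite{AA,ArgGG}, and Panchenko \cite{PanUltra} derived ultrametricity from the full set of Ghirlanda-Guerra identities. The SK model supplies only $p=1$ and $p=2$. Moreover, invariance under one Gaussian tilt such as $e^{z(v)}$ does not imply ultrametricity \cite{ArgC}. The third statement shows that the nonlinearity of $\log\cosh$ can replace robustness.

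The argument runs as follows. A fixed point of $\C$ has an infinite past of cavity fields, and any finite set of replicas has an empirical law of past fields. Gaussian integration by parts gives an inequality for these laws. To exploit it, we restrict $\mu^{\otimes3}$ to the triples of a prescribed shape and regard a triple as a single vector spin. A strong perturbation turns this auxiliary system into a matrix-valued cascade. The perturbation changes the weights, but it changes neither the shape of the triples nor the inequality. In a cascade the inequality can be evaluated, and it fails unless the shape is ultrametric. The conclusion therefore concerns the unperturbed $\mu$.

Several ingredients come from earlier work. The use of past increments is due to \cite{RA,AA,ArgGG}, and their description by exchangeable arrays is close to \cite{PanSpin}. The perturbation of vector spins is Panchenko's \cite{PanPotts,PanVec}. From \cite{AL} we borrow the integration by parts against large exponentials of the cavity fields, and two devices used in Section \ref{section gg}. In \cite{AL} the laws of one and two cavity fields are first identified by interpolation bounds on the finite system. No such bounds are available for an abstract fixed point, and the cascade of triples takes their place.

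The paper is organized as follows. Section \ref{section past} contains definitions, examples and the construction of the past. The fixed points of $\C$ are studied in Section \ref{section prop}, and the optimizers in Section \ref{section opt}.

\section{Stationary Measures and their Cavity Fields}
\label{section past}
\subsection{Definitions}

We use the same letter for an element of $\M$ and for a random measure with that law. Replicas $v^1,v^2,\dots$ are sampled independently from $\mu$, and $\E$ averages over all the randomness. The topology of $\M$ is that of convergence in law of the overlaps $q_{ij}=v^i\cdot v^j$, $i\ne j$. These determine the measure up to isometry, hence also the norms $\|v^i\|$ \cite{DS,Arg}. Convex combinations in $\M$ are mixtures of laws. We write
$$
K_{ij}=\xi'(v^i\cdot v^j)\ \text{ for all } i,j,\qquad \kappa=\xi'(1),\qquad
\hat q_{ij}=\begin{cases}q_{ij}&\text{if }h\neq0,\\ |q_{ij}|&\text{if }h=0.\end{cases}
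$$
Note that $\xi'$ is odd and strictly increasing. We also set
$$
\mathcal A(\mu)=\E\log\mu(c),\qquad \mathcal B(\mu)=\E\log\mu(\phi),\qquad \G=\G_1=\mathcal A-\mathcal B .
$$
\begin{df}
An element $\mu\in\M$ is stationary if $\C\mu=\Phi\mu=\mu$.
\end{df}

The mappings $\C,\Phi$ and the functionals $\mathcal A,\mathcal B$ are affine and continuous on $\M$; see \cite[Section 2]{ArgC} and \cite[Theorem 1.3]{PanBook}. We need this fact in the following form, which has the same proof. Let $(K_{ab})$ be a weakly exchangeable positive semi-definite array of $d\times d$ blocks with entries bounded by $\kappa$. It may carry further exchangeable data. Draw Gaussian vectors $z^a\in\R^d$ with covariance $K$, and sample among the first $L$ labels with the weights $\prod_{j\le d}\cosh(h+z^{a,j})\exp(-K_{aa}^{jj}/2)$. By the law of large numbers, the law of the sampled array and of its fields converges as $L\to\infty$, uniformly in the initial law. We call the limit a {\it cavity step}. It is a continuous affine function of the initial law. In the same way,
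\be
\mathcal A(\mu)=\lim_{L\to\infty}\E\log\frac1L\sum_{i\le L}2\cosh(h+z^i),
\label{eqn:A}
\ee
where the $z^i$ have covariances $\xi'(q_{ij})$ and variance $\xi'(1)$. A similar formula holds for $\mathcal B$.

\subsection{Examples}
\subsubsection{The Ruelle Probability Cascades}

Let $U_{ab}=e^{-\tau_{ab}}$, where $\tau_{ab}$ are the merging times of the Bolthausen-Sznitman coalescent \cite{BS}. The array $U$ is ultrametric, $U_{aa}=1$, and $U_{12}$ is uniform on $[0,1]$. If $\zeta$ is a probability measure on $[0,1]$, the cascade $\mu_\zeta\in\M$ is obtained by applying the quantile function of $\zeta$ to the off-diagonal entries of $U$. We use the following facts.
\begin{itemize}
\item The overlap array of $\mu_\zeta$ is, in law, the only weakly exchangeable ultrametric array satisfying the Ghirlanda-Guerra identities
\be
\Law\big(q_{1,n+1}\mid (q_{ij})_{i<j\le n}\big)=\frac1n\Big(\zeta+\sum_{l=2}^n\delta_{q_{1l}}\Big),\qquad n\ge1 .
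\label{eqn:gg}
\ee
Every $\mu_\zeta$ is stationary \cite{BS,PanBook}.
\item The function $\mathcal P(\zeta)=\G(\mu_\zeta)$ is the Parisi functional. It is continuous, its minimum is $P$ \cite{Tal}, and it has a unique minimizer $\zeta_P$ \cite{AC2}. We put $\mu_P=\mu_{\zeta_P}$.
\end{itemize}

\subsubsection{A fixed point of $\C$ which is not a mixture of cascades}
\label{section ex}

Let $\zeta$ be finitely supported with mass $m\in(0,1)$ at $0$. Then $\mu_\zeta$ is the normalized sum of a Poisson process of finite measures, which live in mutually orthogonal subspaces. Multiplication by $c$ changes the law of this process as does multiplication by the constant $\exp\mathcal A(\mu_\zeta)$. If $\zeta'$ has the same mass at $0$ and $\mathcal A(\mu_{\zeta'})=\mathcal A(\mu_\zeta)$, the orthogonal union of two independent such processes therefore gives a fixed point of $\C$.

For instance, take $\zeta=m\delta_0+(1-m)\delta_q$ and $0<q'<q<q''\le 1$. Since $\mathcal A(\mu_\zeta)$ is strictly decreasing in $q$, the mass $1-m$ can be split between $q'$ and $q''$ so as to obtain such a $\zeta'$. The resulting measure charges two spheres, whereas a cascade charges one. Thus the dependence on the replica in Theorem \ref{thm:gg} cannot be removed.

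\subsection{The Past of a Fixed Point}

From now until Section \ref{section opt} we assume only that $\C\mu=\mu$.

Apply $r$ cavity steps to $\mu$, sample replicas, and record their overlaps together with the values $z_s^i$, $s\le r$, of the $r$ fields. These laws are symmetric in $s$. They are consistent in $r$ because $\C\mu=\mu$. They define an array $(q_{ij},z_s^i)$ with $s\in\N$. Realize its overlaps by replicas $v^i$, and draw the fields from their conditional law given the overlaps. The sequence $x^i=(v^i,(z^i_s)_{s\ge1})$ is exchangeable. Its de Finetti measure extends $\mu$, and we denote it again by $\mu$. By construction, the law of the array is unchanged if we tilt by $c$ and insert the new field in front of the old ones. If $\Phi\mu=\mu$, it is also unchanged by the tilt $\phi$, since the two tilts commute.

For points $x^1,\dots,x^n$, let $\pi$ be the weak limit of $\frac1r\sum_{s\le r}\delta_{(z^1_s,\dots,z^n_s)}$, or $\delta_0$ if there is no limit. For replicas the limit exists a.s.\ by de Finetti's theorem, and it is consistent in $n$. Under $\pi$ we call the coordinates $z^l$, and we put $T^l=\tanh(h+z^l)$.

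\begin{df}
The intrinsic $\sigma$-algebras $\I_n$, $n\ge0$, of events concerning $(\mu,x^1,\dots,x^n)$ form the smallest family with the following properties. The matrix $(K_{ij})_{i,j\le n}$ and the measure $\pi$ of $x^1,\dots,x^n$ are $\I_n$-measurable. The family is increasing and stable under relabeling of the points. Finally, if $E\in\I_{n+1}$, then the event $\mu\{x:(\mu,x^1,\dots,x^n,x)\in E\}>0$ is in $\I_n$.
\end{df}

Two properties follow by induction on this construction. First, intrinsic functions do not change when $\mu$ is replaced by an equivalent measure, when finitely many fields are permuted, or when a field is inserted. Second, they are a.s.\ functions of the array, because a set has positive measure if and only if some later replica falls in it. We always take regular versions of conditional laws.

For $u\in\R^n$, let $\pi_u$ be the probability measure proportional to $\exp(\sum_{j\le n}u_jz^j)\,\pi$. For every $l\geq 1$ define
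$$
t_l(u)=\sum_{j\le n}u_jK_{jl},\qquad \psi_u(l)=|t_l(u)|-t_l(u)\,\pi_u(T^l).
$$
For $u,w\in\R^n$ let
$$
D(u,w)=\sum_{j\le n}w_j\big(t_j(u)-\pi_u(z^j)\big)+\sum_{l\le n}t_l(w)\,\pi_u(T^l).
$$
This depends only on the pair $(K,\pi)$ of the first $n$ replicas. Let $\Sigma_n$ be the support of the law of this pair, for the weak topology on $\pi$. Constants $C$ depend only on $n,\xi,h$ unless stated otherwise.

\begin{lem}
\label{lem:ibp}
Almost surely, for all $u,w\in\R^n$ and all $l$,
\begin{gather}
D(u,w)=n\,\E\big[t_{n+1}(w)\,\pi_u(T^{n+1})\mid\I_n\big],\label{eqn:ibp}\\
C^{-1}|t_l(u)|\,e^{-2|t_l(u)|}\le\psi_u(l)\le C\,|t_l(u)|\,e^{-2|t_l(u)|}.\label{eqn:psi}
\end{gather}
Consequently,
\begin{gather}
D^\infty(u):=\lim_{\Lambda\to\infty}D(\Lambda u,u)=n\,\E\big[\,|t_{n+1}(u)|\mid\I_n\big],\label{eqn:Dinf}\\
S(u):=D^\infty(u)-D(u,u)=n\,\E\big[\psi_u(n+1)\mid\I_n\big].\label{eqn:S}
\end{gather}
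The functions $D^\infty(u)$ and $S(u)$ are defined and continuous on all of $\Sigma_n$, and $S(u)\ge0$ there. The bound \eqref{eqn:psi} with $l=n+1$ holds on all of $\Sigma_{n+1}$.
\end{lem}
\begin{proof}
Let $F$ be bounded and $\I_n$-measurable, and let $f=\exp\sum_{j\le n} u_jz_1^j$. By invariance we may regard $z_1$ as a fresh Gaussian field by which the measure has just been tilted. The function $F$ does not depend on this field. Gaussian integration by parts gives, with $T^l_1=\tanh(h+z_1^l)$,
$$
\E\big[Ffz_1^j\big]=\E\Big[Ff\Big(t_j(u)+\sum_{l\le n}K_{jl}T_1^l-nK_{j,n+1}T_1^{n+1}\Big)\Big].
$$
All terms are integrable since $c\ge2$. By symmetry the same holds with $z_s$ in place of $z_1$. Averaging over $s$ replaces each function of the fields by its $\pi$-integral. As $F$ is arbitrary, we obtain \eqref{eqn:ibp} for rational $u,w$, and then for all $u,w$ by continuity.

It follows that $|\pi_u(z^j)-t_j(u)|\le2n\kappa$ for $j\le n$ and all $u$. Apply this to the replicas $1,\dots,n,l$ and integrate in the $l$-th coordinate of $u$. We find that $Y=h+z^l-t_l(u)$ satisfies $\pi_u(e^{2|Y|})\le C$. If $t=t_l(u)$ has sign $\epsilon$, then
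$$
e^{-2|t|}e^{-2|Y|}\le 1-\epsilon T^l=\frac{2}{1+e^{2|t|+2\epsilon Y}}\le2e^{-2|t|}e^{2|Y|}.
$$
This proves \eqref{eqn:psi}, with Jensen's inequality for the lower bound. In particular $\psi$ is bounded, so $D(\Lambda u,u)$ is within $C/\Lambda$ of the right side of \eqref{eqn:Dinf}. This gives \eqref{eqn:Dinf} and \eqref{eqn:S}.

The bound on the means also gives $\log\pi(e^{u\cdot z})\le\frac12u\cdot Ku+2n\kappa\sum_j|u_j|$, which extends to $\Sigma_n$ by Fatou's lemma. Hence $\pi_u(z^j)$, $\pi_u(T^j)$ and $D(u,w)$ are continuous on $\Sigma_n$. Since the limit in $\Lambda$ is uniform, the remaining claims follow by density.
\end{proof}

If $u$ and $w$ are supported on the first $k\le n$ coordinates, the functions $D$ for $n$ and for $k$ replicas differ by $\sum_{l=k+1}^nt_l(w)\pi_u(T^l)$. Lemma \ref{lem:ibp} thus shows that, a.s.\ for all $u\in\R^k$,
\be
n\,\E[f(n+1)\mid\I_n]=k\,\E[f(k+1)\mid\I_k]+\sum_{l=k+1}^nf(l)
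\quad\text{for } f(l)=|t_l(u)| \text{ and for } f(l)=\psi_u(l).
\label{eqn:urn}
\ee

\section{Properties of the Fixed Points of the Cavity Mapping}
\label{section prop}
\subsection{Cascades of Tuples}

A {\it path} is a right-continuous nondecreasing map $\gamma$ from $[0,1]$ to the positive semi-definite $d\times d$ matrices, with entries bounded by $\kappa$. It may jump at $1$. The {\it cascade with path $\gamma$} is the block array $K_{ab}=\gamma(U_{ab})$. We call $a$ a leaf, and the pairs $(a,j)$, $j\le d$, its points.

We use the perturbation of \cite{PanPotts,PanVec} in the following form.

\begin{thm}[Panchenko]
\label{thm:pan}
There is a centered Gaussian field $g$ on $d$-tuples, whose covariance is a function of the block $K$ between two tuples and of a uniform parameter $\omega\in[1,2]^\N$, with the following property. Let $\nu_n$ be random probability measures on $d$-tuples, independent of $\omega$ and of the Gaussian variables defining $g$. Suppose that under $\nu_n$ the diagonal block is within $1/n$ of a fixed matrix $K^*$. Let $\mathcal L_n$ be the law, given $\nu_n$ and $\omega$, of the block array sampled from the measure proportional to $e^{ng}\nu_n$. Then any subsequential limit in distribution of $\mathcal L_n$ is a.s.\ the law of a cascade whose path satisfies $\gamma(1)=K^*$.
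\end{thm}

Let us indicate why no hypothesis on $\nu_n$ is needed. The derivation of the Ghirlanda-Guerra identities in \cite[Section 3.2]{PanBook} requires only that $\log\nu_n(e^{ng})$ fluctuates by $o(n^2)$. Given $\nu_n$ and $\omega$, it fluctuates by $O(n)$, by Gaussian concentration. The variation of the diagonal adds an error $O(1/n)$ to each identity. The limit thus satisfies the identities for vector spins. By the synchronization theorem of \cite{PanPotts,PanVec}, its off-diagonal blocks are symmetric and are a nondecreasing function of their traces, which form a scalar cascade.

Next we record how cavity fields behave in a cascade. For a set $A$ of points and $u\in\R^A$, the quantities $\pi_u$, $t$, $\psi_u$ and $D=D_A$ are defined as before, with $A$ in place of the first $n$ replicas.

\begin{lem}
\label{lem:cascade}
The laws obtained from the cascade with path $\gamma$ by $r$ cavity steps are consistent in $r$, and they leave the law of $U$ unchanged. Let $\pi$ be the resulting empirical law of the fields. Let $\F_N$ be generated by $(U_{ab})_{a,b\le N}$ and by the marginal of $\pi$ on the first $N$ leaves. Fix $j\le d$ and let $A=\{(a,j):a\le N\}$. Then, almost surely:
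\begin{enumerate}
\item[(i)] $\Law(U_{1,N+1}\mid\F_N)=\frac1N\big(\mathrm{Leb}+\sum_{b=2}^N\delta_{U_{1b}}\big)$.
\item[(ii)] For all $u,w\in\R^N$, with $f(b,l)=t_{(b,l)}(w)\,\pi_u(T^{b,l})$,
\be
D_A(u,w)=N\,\E\Big[\sum_{l\le d}f(N+1,l)\ \Big|\ \F_N\Big]-\sum_{b\le N}\sum_{l\ne j}f(b,l).
\label{eqn:ibp2}
\ee
\item[(iii)] Suppose that $\gamma_{jl}$ is constant on $[m_*,1]$ for all $l\ne j$. If $U_{bb'}>m_*$, then $\psi_u(b,l)=\psi_u(b',l)$ for all $l\neq j$ and all $u$.
\item[(iv)] If $d=1$ and $h\ne0$, then $h\,\pi(T^{1,1})>0$.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose first that $\gamma$ is a step function with increments $\Delta_i$ at the levels $0=m_0<\dots<m_k=1$, where $\Delta_0=\gamma(0)$. Let $g_i$ be Gaussian with covariance $\Delta_i$, and define
$$
\varphi_k(x)=\sum_{l\le d}\log\cosh(h+x_l),\qquad
\varphi_{i-1}(x)=\frac1{m_i}\log\E\, e^{m_i\varphi_i(x+g_i)} .
$$
The invariance property of the cascades (\cite{BS} and \cite[Chapter 4]{PanBook}) says that a cavity step preserves the law of $U$. Given $U$, the field of a leaf is then the endpoint of a Markov chain, whose $i$-th increment is $g_i$ tilted by $e^{m_i\varphi_i}$. Two leaves $a,b$ share the increments with $m_i\le U_{ab}$, and different branches move independently. For several fields the functions $\varphi_i$ add up, so the fields are i.i.d.\ given $U$. Hence the laws are consistent and $\F_N$ is generated by $(U_{ab})_{a,b\le N}$.

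Now (i) is \eqref{eqn:gg}, and (ii) is the integration by parts of Lemma \ref{lem:ibp} with $d$ factors $\cosh$ per leaf. In case (iii), above the level $m_*$ the $\Delta_i$ are block diagonal, and $\varphi_i$ is a function of $x_j$ plus a function of the other coordinates. So above $m_*$ the $j$-th coordinates move independently of the others. The joint law of the fields of $A$ and of $(b,l)$, $l\ne j$, then depends on $b$ only through its ancestor at level $m_*$. The same is true of $t_{(b,l)}$, which proves (iii). In case (iv), $\pi(T^{1,1})$ is the spatial derivative at $h$ of a solution of the Parisi PDE. This solution is even and its second derivative is at least $C^{-1}\cosh^{-2}x$ \cite[Proposition 2]{AC1}. Thus $h\,\pi(T^{1,1})\ge C^{-1}h\tanh h$.

For a general path, round the argument of $\gamma$ down to finer and finer grids containing $0$, $m_*$ and $1$. This preserves the hypothesis of (iii). The arrays with their fields converge in law, by continuity of the cavity step. The measure $\pi$ converges jointly with them, because the first $r$ fields approximate it uniformly as $r\to\infty$. The fields have uniformly bounded exponential moments. So (i) and (ii), tested against bounded continuous functions of $(U_{ab})_{a,b\le N}$ and of the marginal of $\pi$, pass to the limit. So do (iii) and (iv).
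\end{proof}

The next proposition places any typical tuple of replicas inside a cascade whose finite configurations all lie in the supports $\Sigma_n$.

\begin{prop}
\label{prop:tuple}
Let $(K^*,\pi^*)\in\Sigma_d$. There is a path $\gamma$ with $\gamma(1)=K^*$ such that, a.s.\ in its cascade, the marginal of $\pi$ on each leaf is $\pi^*$, and the pair $(K,\pi)$ of any $n$ distinct points belongs to $\Sigma_n$.
\end{prop}
\begin{proof}
Let $B_k$ be the set of $d$-tuples whose pair $(K,\pi)$ is within $1/k$ of $(K^*,\pi^*)$. The event $\mu^{\otimes d}(B_k)>0$ has positive probability. Condition on it, and let $\nu_k$ be the normalized restriction of $\mu^{\otimes d}$ to $B_k$. Neither $B_k$ nor the event is affected by a cavity step or by a permutation of the fields. So the array of $\nu_k$, with its past, is invariant under both. The same holds for $\tilde\nu_k\propto e^{kg}\nu_k$, since the tilt by $g$ commutes with them.

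In particular, the joint law of the blocks and of the first $r$ fields under $\tilde\nu_k$ is obtained from the law of the blocks by $r$ cavity steps. By Theorem \ref{thm:pan}, along a subsequence the law of the blocks converges to a mixture of cascades with $\gamma(1)=K^*$. By continuity, the blocks, the fields and $\pi$ converge jointly to the same mixture of the laws of Lemma \ref{lem:cascade}.

Since $\tilde\nu_k\ll\mu^{\otimes d}$, any $n$ distinct points of the sampled tuples have $(K,\pi)\in\Sigma_n$ almost surely. This is a closed condition, so it holds in the limit. Likewise the marginal on each leaf is $\pi^*$ in the limit. Almost every path of the mixture is therefore as required.
\end{proof}

In such a cascade \eqref{eqn:psi} holds. As in Lemma \ref{lem:ibp}, we may then take the limit $\Lambda\to\infty$ in \eqref{eqn:ibp2}, and we obtain the inequality on which the proof rests: a.s., for all $u\in\R^N$,
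\be
0\le S_A(u)=N\,\E\Big[\sum_{l\le d}\psi_u(N+1,l)\ \Big|\ \F_N\Big]-\sum_{b\le N}\sum_{l\ne j}\psi_u(b,l).
\label{eqn:key}
\ee
The right side is a difference, and its sign is inherited from $\mu$.

\subsection{Ultrametricity}

Let $S_j$ be the function $S$ of the single replica $x^j$. Almost surely, $K_{12}$ lies in the support of its conditional law given $\I_1$. By \eqref{eqn:psi}, \eqref{eqn:S} and symmetry, almost every $(K^*,\pi^*)\in\Sigma_3$ therefore satisfies
\be
\liminf_{\lambda\to\infty}\frac1\lambda\log S_j(\lambda)\ge-2|K^*_{jk}|\qquad\text{whenever } j\ne k \text{ and } K^*_{jk}\ne0 .
\label{eqn:typical}
\ee
Fix such a pair, and let $\gamma$ be given by Proposition \ref{prop:tuple} with $d=3$. For $j\ne k$, let $m_{jk}$ be the smallest $m$ such that $\gamma_{jk}$ is constant on $[m,1]$. Thus $\gamma_{jk}(m_{jk})=K^*_{jk}$.

\begin{lem}
\label{lem:key}
If $\gamma_{jk}\not\equiv0$ and $m_{jk}=\max_{l\ne j}m_{jl}$, then $\gamma_{jj}(m_{jk})\le|K^*_{jk}|$.
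\end{lem}
\begin{proof}
Write $m_*=m_{jk}$ and suppose that $\gamma_{jj}(m_*)>|K^*_{jk}|$.

Assume first that $m_*=0$, so that $K^*_{jk}\ne0$. Use \eqref{eqn:key} with $N=1$ and $u=\lambda>0$. The terms with $l\ne j$ cancel by Lemma \ref{lem:cascade}(iii). Hence $S_j(\lambda)\le C\lambda e^{-2\lambda\gamma_{jj}(0)}$, which contradicts \eqref{eqn:typical}.

Assume now that $m_*>0$. By right-continuity, the levels $m<m_*$ with $\gamma_{jk}(m)\ne K^*_{jk}$ have positive measure in every left neighborhood of $m_*$. Given $U_{12}=m$, the event $U_{13}=U_{23}=m$ has probability $m/2$ by \eqref{eqn:gg}. We may therefore use \eqref{eqn:key} with $N=3$ on a realization where
$$
U_{12}=U_{13}=U_{23}=m,\qquad \gamma_{jk}(m)\ne K^*_{jk},
$$
and $m<m_*$ is as close to $m_*$ as we wish.

To a point $(b,l)$ attach the vector $p(b,l)=(\gamma_{jl}(U_{ab}))_{a\le3}$, so that $t_{(b,l)}(u)=u\cdot p(b,l)$. Let
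$$
p=p(1,k)=\big(K^*_{jk},\,\gamma_{jk}(m),\,\gamma_{jk}(m)\big),\qquad p_1\ne p_2=p_3 .
$$
By Fubini's theorem there is $w\perp p$ such that, conditionally on $\F_3$, we have a.s.\ $w\cdot p(4,l)\ne0$ whenever $p(4,l)\notin\R p$. Fix $\lambda\ge1$ and take $u=\lambda p/|p|^2+\Lambda w$ with $\Lambda\to\infty$. By \eqref{eqn:psi} and dominated convergence, the only terms $\psi_u(4,l)$ which contribute more than $o(1)$ to \eqref{eqn:key} are those with $p(4,l)=\alpha p$ for some $\alpha\ne0$. For these, $t_{(4,l)}(u)=\alpha\lambda$. They require $U_{14}>m$, since otherwise $U_{14}$ equals $U_{24}$ or $U_{34}$.

By Lemma \ref{lem:cascade}(i), three times the conditional law of $U_{14}$ is Lebesgue measure on $(m,1)$. We bound the contributions to the first term of \eqref{eqn:key} as follows.
\begin{itemize}
\item The range $m<U_{14}\le m_*$ contributes at most $C(m_*-m)$.
\item In the range $U_{14}>m_*$, each $l\ne j$ contributes at most $(1-m_*)\psi_u(1,l)$, by Lemma \ref{lem:cascade}(iii).
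\item In the range $U_{14}>m_*$ with $l=j$, the first coordinate gives $|\alpha K^*_{jk}|\ge\gamma_{jj}(m_*)$. So $|\alpha|\ge\alpha_0$ for some $\alpha_0>1$ which does not depend on $m$ or $\lambda$. The contribution is at most $C\alpha_0\lambda e^{-2\alpha_0\lambda}$.
\end{itemize}
The subtracted sum in \eqref{eqn:key} is at least $\sum_{l\ne j}\psi_u(1,l)$, and $\psi_u(1,k)\ge C^{-1}\lambda e^{-2\lambda}$. Altogether,
$$
0\le C(m_*-m)+C\alpha_0\lambda e^{-2\alpha_0\lambda}-C^{-1}m_*\lambda e^{-2\lambda}.
$$
This is false if we choose first $\lambda$ large and then $m$ close to $m_*$.
\end{proof}

\begin{thm}
\label{thm:ultra}
Assume \eqref{eqn:model} and let $\mu\in\M$ satisfy $\C\mu=\mu$. Then almost surely
\be
|q_{12}|\ge\min\{|q_{13}|,|q_{23}|\},\qquad q_{12}\,q_{13}\,q_{23}\ge0,\qquad\text{and, if } h\ne0,\quad q_{12}\ge0 .
\label{eqn:ultra}
\ee
\end{thm}
\begin{proof}
It suffices to prove these statements for $K$ in place of $q$. Take $(K^*,\pi^*)$ and $\gamma$ as above. If the off-diagonal entries of $\gamma$ all vanish identically, the first two statements are trivial. Otherwise, label the indices so that $\gamma_{12}\not\equiv0$ and $m_{12}\ge m_{13},m_{23}$. Lemma \ref{lem:key} gives
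$$
\gamma_{11}(m_{12})\le|K^*_{12}|,\qquad\gamma_{22}(m_{12})\le|K^*_{12}| .
$$
Choose $\epsilon=\pm1$ with $\epsilon K^*_{12}=|K^*_{12}|$, and let $e=(1,-\epsilon,0)$. Then $e\cdot\gamma(m_{12})e\le0$. As $\gamma$ is positive semi-definite and nondecreasing, $\gamma(m)e=0$ for all $m\le m_{12}$. Hence $\gamma_{13}=\epsilon\gamma_{23}$ on $[0,m_{12}]$, and then on $[0,1]$ since both sides are constant afterwards. In particular $K^*_{13}=\epsilon K^*_{23}$ and $m_{13}=m_{23}$.

If $K^*_{13}\ne0$, Lemma \ref{lem:key} applies with $j=3$ and gives $\gamma_{33}(m_{13})\le|K^*_{13}|$. By the Cauchy-Schwarz inequality,
$$
(K^*_{13})^2\le\gamma_{11}(m_{13})\,\gamma_{33}(m_{13})\le|K^*_{12}|\,|K^*_{13}| .
$$
So in all cases $|K^*_{13}|=|K^*_{23}|\le|K^*_{12}|$ and $K^*_{12}K^*_{13}K^*_{23}\ge0$.

Now let $h\ne0$ and write $M_i=\pi(T^i)$. Apply Proposition \ref{prop:tuple} with $d=1$ to any element of $\Sigma_1$. In the cascade all leaves have the same $M_i$, so \eqref{eqn:ibp2} gives $D(0,1)=M_1\int_0^1\gamma$ and $D^\infty(1)=\int_0^1\gamma$. Thus $D(0,1)=M_1D^\infty(1)$ on $\Sigma_1$, and $hM_1>0$ there by Lemma \ref{lem:cascade}(iv). Returning to $\mu$ and using \eqref{eqn:ibp} and \eqref{eqn:Dinf}, we get
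$$
\E[K_{12}M_2]=\E\big[|K_{12}|M_1\big]=\E\big[|K_{12}|M_2\big].
$$
Since $hM_2>0$, this forces $K_{12}\ge0$ almost surely.
\end{proof}

For any $\mu\in\M$, the limit points of $\frac1L\sum_{a<L}\C^a\mu$ are fixed by $\C$. On average over time, the cavity dynamics thus produces \eqref{eqn:ultra} from every initial state.

\subsection{The Ghirlanda-Guerra Identities}
\label{section gg}

\begin{thm}
\label{thm:gg}
Assume \eqref{eqn:model}, let $\mu\in\M$ satisfy $\C\mu=\mu$, and extend it by its past. Let $\zeta_{x^1}=\Law(|q_{12}|\mid\I_1)$. Then for all $n\ge1$, almost surely,
\be
\Law\big(|q_{1,n+1}|\mid\I_n\big)=\frac1n\Big(\zeta_{x^1}+\sum_{l=2}^n\delta_{|q_{1l}|}\Big).
\label{eqn:tgg}
\ee
\end{thm}

The identity \eqref{eqn:urn} for $|t_l(u)|$ only sees ratios of overlaps. Following \cite{AL}, we use a second replica to fix the scale, and we then remove it by a weighted exchange of two replicas.

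\begin{proof}
Write $\rho_{ij}=|K_{ij}|$. For a bounded intrinsic function $f$ of two points, put $f_l=f(x^1,x^l)$ and
$$
\ell_n(f)=\sum_{l=2}^nf_l-n\,\E[f_{n+1}\mid\I_n].
$$
We must show that $\ell_n(g)=\ell_1(g)$ when $g_l=g(\rho_{1l})$. Fix $s>0$ and a bounded Borel function $g$ vanishing on $[0,s]$. Call $x^j$ a {\it reference} if $0<\rho_{1j}\le s$.

{\it Step 1: samples containing a reference.} For $n\ge2$ consider the signed measure on $\R^2$
$$
\eta=n\Law\big((K_{1,n+1},K_{2,n+1})\mid\I_n\big)-2\Law\big((K_{13},K_{23})\mid\I_2\big)-\sum_{l=3}^n\delta_{(K_{1l},K_{2l})} .
$$
By \eqref{eqn:urn}, $\int|y_1-\alpha y_2|\,d\eta=0$ for all $\alpha\in\R$. Differentiating twice in $\alpha$ in the sense of distributions, we see that the image of $|y_2|\,d\eta$ under $y_1/y_2$ vanishes. If $x^2$ is a reference, ultrametricity gives
$$
g(\rho_{1l})=\frac{\rho_{2l}}{\rho_{12}}\ g\Big(\rho_{12}\frac{\rho_{1l}}{\rho_{2l}}\Big),\qquad l\ge3,
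$$
where the right side is $0$ if $\rho_{2l}=0$. Indeed, if $\rho_{1l}>\rho_{12}$ then $\rho_{2l}=\rho_{12}$. Otherwise $\rho_{2l}\ge\rho_{1l}$ and both sides vanish. It follows that $\ell_n(g)=\ell_2(g)$ whenever $x^2$ is a reference.

Since $\ell_3(g)$ is symmetric in $x^2$ and $x^3$, the intrinsic function $\ell_2(g)$ of $(x^1,x^2)$ takes the same value for $\mu$-almost all references $x^2$. Call this value $\tau$. It is an essential supremum over $x^2$, so it is $\I_1$-measurable. By symmetry, $\ell_n(g)=\tau$ as soon as one of $x^2,\dots,x^n$ is a reference.

{\it Step 2: removing the reference.} Let $\psi_l=\psi_\lambda(l)$, where $\lambda>0$ acts on the first replica. By \eqref{eqn:urn}, $\ell_{n+1}(\psi)=\ell_n(\psi)$. Write $\E_n=\E[\,\cdot\mid\I_n]$. Exchanging the replicas $n+1$ and $n+2$ gives
$$
\E_n[\psi_{n+1}\ell_{n+1}(g)]-\E_n[g_{n+1}\ell_{n+1}(\psi)]
=\E_n[\psi_{n+1}]\sum_{l=2}^ng_l-\E_n[g_{n+1}]\sum_{l=2}^n\psi_l .
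$$
Substituting $\ell_{n+1}(\psi)=\ell_n(\psi)$, we find $\E_n[\psi_{n+1}\ell_{n+1}(g)]=\ell_n(g)\,\E_n[\psi_{n+1}]$. Now $\psi_{n+1}=0$ when $\rho_{1,n+1}=0$. So Step 1 and \eqref{eqn:psi} give
\be
|\ell_n(g)-\tau|\ \E_n[\psi_{n+1}]\le C\|g\|_\infty\,\lambda e^{-2\lambda s}
\label{eqn:remove}
\ee
whenever references have positive mass.

Let $b$ be the $\mu$-essential infimum of the nonzero values of $\rho$ between $x^1$ and another point, with $b=\infty$ if there are none. It is $\I_1$-measurable. On $\{b<s\}$ the event $0<\rho_{1,n+1}<s$ has positive conditional probability, so $\lambda^{-1}e^{2\lambda s}\E_n[\psi_{n+1}]\to\infty$. By \eqref{eqn:remove}, $\ell_n(g)=\tau=\ell_1(g)$ on $\{b<s\}$.

{\it Step 3.} We have shown that the signed measure $g\mapsto\ell_n(g)-\ell_1(g)$ vanishes on $(b,\infty)$. It does not charge $(0,b)$, so it is carried by $\{0,b\}$. Its total mass is zero, and its first moment is zero by \eqref{eqn:urn} with $k=1$. Hence it vanishes.
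\end{proof}

\section{The Optimizers of the Variational Principle}
\label{section opt}
\subsection{Stationary Optimizers}

\begin{lem}
\label{lem:sign}
Let $\nu\in\M$ satisfy \eqref{eqn:ultra}, and suppose that its absolute overlaps satisfy \eqref{eqn:gg}. Then $(\hat q_{ij})$ has the law of the overlaps of $\mu_\zeta$, and $\G(\nu)=\mathcal P(\zeta)$.
\end{lem}
\begin{proof}
The first claim is the characterization of the cascades. It implies the second if $h\ne0$. Let $h=0$. By \eqref{eqn:ultra}, the replicas fall into classes such that $q_{ij}\ne0$ exactly for distinct $i,j$ in the same class. Give the first replica of each class the sign $\epsilon=1$, and give each other member the sign of its overlap with the first. By \eqref{eqn:ultra} again, $q_{ij}=\epsilon_i\epsilon_j|q_{ij}|$. The signs do not affect \eqref{eqn:A}, since $\xi'$ is odd and $\cosh$ is even. They do not affect $\mathcal B$, since $\theta$ is even.
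\end{proof}

\begin{thm}
\label{thm:unique}
Assume \eqref{eqn:model} and let $\mu\in\M$ be stationary. Then for every $M$,
\be
\G_M(\mu)=\G(\mu)=\E\,\mathcal P(\zeta_{x^1})\ \ge\ P .
\label{eqn:formula}
\ee
If $h\ne0$, equality holds if and only if $\mu=\mu_P$. If $h=0$, it holds if and only if the absolute overlaps of $\mu$ have the law of the overlaps of $\mu_P$.
\end{thm}
\begin{proof}
Adding the weights in \eqref{eqn:ass} one at a time shows that $\G_M(\mu)=\G(\mu)$. To compute $\G(\mu)$, we restrict $\mu$ to the points whose order parameter is close to a given $\zeta$. Let $O$ be a neighborhood of $\zeta$, and put
$$
B=\{x:\zeta_x\in O\},\qquad W=\mu(B),\qquad\mu_B=\mu(\,\cdot\mid B).
$$
Let $\Omega'\in\I_0$ be an event of positive probability contained in $\{W>0\}$. Let $\nu\in\M$ be the law of $\mu_B$ given $\Omega'$.

{\it The restriction has the same value.} Let $G$ be the expectation of $\log(\mu(c)/\mu(\phi))$ over $z$ and $y$ only. If $W'$ is the mass of $B$ after the tilt by $c$, then
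$$
\log\mu_B(c)-\log\mu(c)=\log W'-\log W .
$$
The left side is integrable. As $B$ and $\Omega'$ are intrinsic, $W'$ and $W$ have the same law given $\Omega'$. An integrable difference of two identically distributed variables has mean zero, as one sees by truncation. The same argument applies to $\phi$. Hence
\be
\G(\nu)=\E[G\mid\Omega'].
\label{eqn:same}
\ee

{\it The restriction satisfies the same identities.} Let $F$ be a bounded function of the overlaps of $n$ replicas and let $g$ be continuous. Put $Z=\zeta_{x^1}(g)+\sum_{l=2}^ng(|q_{1l}|)$. Let $\bar g$ and $\bar g_B$ be the averages of $g(|v^1\cdot v|)$ under $\mu$ and $\mu_B$. Apply \eqref{eqn:tgg}, with $n+j$ replicas, to the function $F\,1_{\Omega'}\prod_{l\le n+j}1_B(x^l)$. For $f(W)=W^j$ this gives
$$
\E\Big[1_{\Omega'}\,W^n\,\mu_B^{\otimes n}\Big(F\big[(Z-n\bar g)f(W)+(\bar g_B-\bar g)Wf'(W)\big]\Big)\Big]=0 .
$$
By linearity and approximation, this holds for all $f\in C^1[0,1]$. Take $f(W)=(W+\delta)^{-n}$ and let $\delta\downarrow0$. By bounded convergence,
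$$
\E\big[1_{\Omega'}\,\mu_B^{\otimes n}\big(F(Z-n\bar g_B)\big)\big]=0 .
$$

{\it Conclusion.} Let $O$ shrink to $\zeta$, with arbitrary choices of $\Omega'$. Under $\mu_B$ we have $\zeta_{x^1}\in O$. So every limit point of $\nu$ satisfies the hypotheses of Lemma \ref{lem:sign}. Fix $\varepsilon>0$. By compactness of $\M$ and continuity of $\G$, each $\zeta$ has a neighborhood $O$ such that $|\G(\nu)-\mathcal P(\zeta)|\le\varepsilon$ for every admissible $\Omega'$. We may also require $|\mathcal P-\mathcal P(\zeta)|\le\varepsilon$ on $O$. By \eqref{eqn:same},
$$
\big|\E[G\mid\I_0]-\mathcal P(\zeta)\big|\le\varepsilon\quad\text{a.s.\ on }\{W>0\}.
$$
This event contains $\{\zeta_{x^1}\in O\}$ up to a null set. Covering the probability measures on $[0,1]$ by finitely many such $O$ and letting $\varepsilon\to0$, we get $\E[G\mid\I_0]=\mathcal P(\zeta_{x^1})$ almost surely. This proves \eqref{eqn:formula}.

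If equality holds, then $\zeta_{x^1}=\zeta_P$ a.s., by uniqueness of the Parisi measure. Then \eqref{eqn:tgg} reduces to \eqref{eqn:gg} for the absolute overlaps, and Lemma \ref{lem:sign} identifies their law. The converse follows from Theorem \ref{thm:ultra} and the same lemma.
\end{proof}

The ambiguity in zero field is real. If $h=0$, then $c$ and $\phi$ are even functions of $v$, so the symmetrization of $\mu_P$ under $v\mapsto-v$ is also stationary and optimal. It is the limit of the finite-volume Gibbs measures \cite{AL}. By Theorem \ref{thm:unique}, it is the only symmetric stationary optimizer.

\subsection{General Optimizers}

\begin{thm}
\label{thm:basin}
Assume \eqref{eqn:model}. For $\mu\in\M$ define
$$
\bar\mu_L=\frac2{L(L+1)}\sum_{a,b\ge0,\ a+b<L}\C^a\Phi^b\mu\ \in\M .
$$
Then $\G_M(\mu)\to P$ if and only if the array $(\hat q_{ij})$ of $\bar\mu_L$ converges in law to the overlap array of $\mu_P$. For $h\ne0$ this means that $\bar\mu_L\to\mu_P$ in $\M$.
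\end{thm}
\begin{proof}
Let $V(a,b)=\E\log\mu(c_1\cdots c_a\,\phi_1\cdots\phi_b)$. The increments of $V$ in its two variables are $\mathcal A(\C^a\Phi^b\mu)$ and $\mathcal B(\C^a\Phi^b\mu)$. Hence $V(a+1,b)-V(a,b+1)=\G(\C^a\Phi^b\mu)$, and
$$
M\G_M(\mu)=V(M,0)-V(0,M)=\sum_{a+b=M-1}\G(\C^a\Phi^b\mu).
$$
With $r_M=M(\G_M(\mu)-P)$, this gives
\be
\G(\bar\mu_L)-P=\frac2{L(L+1)}\sum_{M\le L}r_M .
\label{eqn:cesaro}
\ee
The laws $\C\bar\mu_L$ and $\Phi\bar\mu_L$ differ from $\bar\mu_L$ by $O(1/L)$ in total variation. By continuity, every limit point of $\bar\mu_L$ is stationary. By Theorem \ref{thm:unique} and compactness, the convergence in the statement is thus equivalent to $\G(\bar\mu_L)\to P$.

If $r_M=o(M)$, then \eqref{eqn:cesaro} tends to zero. Conversely, suppose that $\sum_{M\le L}r_M=o(L^2)$. The increments of $r_M$ are bounded, because $\mathcal A$ and $\mathcal B$ are bounded. Summing over $L<M\le(1+\varepsilon)L$ gives $\varepsilon L|r_L|\le C\varepsilon^2L^2+o(L^2)$. As $\varepsilon$ is arbitrary, $r_L=o(L)$, and $\mu$ is optimal.
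\end{proof}

\end{document}
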